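# A Note on the Choice of the Penalty Parameter in Concavity Cuts for Bilevel Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which penalty parameter should be used in the cuts of the White–Anandalingam algorithm, as corrected by Campêlo, Dantas and Scheimberg. We assume that the leader relaxation is solvable and that the follower's dual polyhedron is non-empty and compact. The exact parameters that pass the stopping test at a given vertex form an interval, which may be bounded or empty. The least size $N(K)$ of an optimality proof by convex hulls in a level set satisfies $N(K)\le N(K')N(K'')$ for exact $K'<K<K''$. Up to polynomial factors, this is the only restriction on finitely many of its values. We then show that each edge may use its own parameter. This gives a parameter-free cut at least as deep as all the former ones. On instances of polynomial bit size, one such cut proves optimality, whereas ordinary concavity cuts need exponentially many edge extensions even if the parameter is chosen anew for each cut.

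**Key words:** Bilevel linear programming; Concavity cut; Global optimization; Penalty function

## 1. Introduction

Linear bilevel programming is strongly NP-hard [4]. One classical way to solve it globally is to penalize the follower's duality gap and apply Tuy's concavity cuts [8]. This approach is due to White and Anandalingam [10] and was corrected by Campêlo, Dantas and Scheimberg [2]. It deals with the problem

$$(P)\quad \max_{z=(x,y)} F(z)=ax+by\quad\text{s.t.: } x\ge0,\ \ y\in\arg\max\{dy: Ax+By\le p,\ y\ge0\},$$

where $x\in R^{n_1}$, $y\in R^{n_2}$ and $p\in R^m$. Let

$$Z=\{(x,y)\ge0: Ax+By\le p\},\qquad W=\{w\ge0: wB\ge d\}. \tag{1}$$

Throughout the note we make the assumptions of [2]:

[A] $W\neq\emptyset$ and $F$ attains its maximum on $Z$.

[B] $W$ is compact.

The gap $\pi(z,w)=w(p-Ax)-dy$ is nonnegative on $Z\times W$. A point $z\in Z$ is feasible to $(P)$ if and only if $\pi(z,w)=0$ for some vertex $w$ of $W$. For $K>0$ define the convex function

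$$\Theta(w,K)=\sup\{F(z)-K\pi(z,w): z\in Z\},\qquad w\in R^m. \tag{2}$$

Its maximum over $W$ is nonincreasing in $K$ and is at least the optimal value $F^*$ of $(P)$. We call $K$ *exact* if equality holds. All large $K$ are exact ([2], Theorem 7), and the algorithm simply starts with a large one.

However, the cuts depend on $\Theta$ outside $W$, where the gap can be negative and the penalty becomes a reward. So two exact parameters need not be equally good. Which one should be used, and how much can the choice matter? The question already arises in Example 1 of [2], which is worked there with $K=10$. We will see that every $K>0$ is exact in that example, but the corrected algorithm never stops if $K\ge12$.

Other work on such constants concerns the hardness of validating a big-$M$ [6] and the tuning of penalties in local methods [7]. For the penalty-based inequalities of [12], with binary linking variables, the least valid parameter is the best. The cycling of Tuy's original method [13] involves no penalty. We know of no earlier study of the number of concavity cuts as a function of an exact parameter.

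Section 2 analyses the stopping test. Section 3 determines how the cost of proving optimality can vary with $K$. In Section 4 we give each edge its own parameter and obtain an exponential gain. Two small examples are worked in Section 5, and conclusions follow.

## 2. The stopping test

We always write $\varepsilon=1/K$. For a level $\gamma$, let $C(K)=\{w:\Theta(w,K)\le\gamma\}$. Then $w\in C(K)$ if and only if

$$\pi(z,w)\ge\varepsilon\,(F(z)-\gamma)\quad\text{for all } z\in Z. \tag{3}$$

These inequalities are affine in the pair $(w,\varepsilon)$. Hence, for $0<\lambda<1$,

$$\lambda C(K')+(1-\lambda)C(K'')\subseteq C(K)\quad\text{if}\quad \frac1K=\frac{\lambda}{K'}+\frac{1-\lambda}{K''}. \tag{4}$$

Let $w^1$ be a vertex of $W$ with edge directions $t^s$, and let $C$ be a convex set containing $w^1$. Suppose that the steplengths

$$\alpha_s=\sup\{\alpha\ge0: w^1+\alpha t^s\in C\} \tag{5}$$

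are positive. With the convention $1/\infty=0$, the cuts of Step 6′ in [2] are the inequalities $\mu w\ge\sigma$ such that

$$\sigma\in\{1,-1\},\qquad \mu w^1\le\sigma,\qquad \mu t^s\ge(\sigma-\mu w^1)/\alpha_s\ \text{ for all } s. \tag{6}$$

The corrected test *succeeds* if every point of $W$ violates some cut.

In the algorithm, $\gamma$ is the best value of $\Theta(\cdot,K)$ found on $W$, and $C=C(K)$ contains $w^1$ and its adjacent vertices. We then denote the steplengths by $\alpha_s(K)$. After a failure the search restarts from a new vertex. Only after a success can the algorithm stop or change $K$.

The next proposition is the usual argument for concavity cuts ([5]; [2], Proposition 2), in the form we need. Define

$$\psi=\max\Big\{\sum_s\rho_s/\alpha_s:\ \rho\ge0,\ w^1+\sum_s\rho_st^s\in W\Big\}. \tag{7}$$

The maximum exists because $W$ is compact and the edge cone is pointed.

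PROPOSITION 1. *(i) A point of $W$ that violates a cut has the form $\lambda w^1+(1-\lambda)u$, with $u\in C$ and $0<\lambda\le1$.*

*(ii) The test succeeds if and only if $\psi<1$.*

*Proof.* Let $U=\{w^1+\sum\rho_st^s:\rho\ge0,\ \sum\rho_s/\alpha_s\ge1\}$. By (6), the points of $U$ satisfy every cut. So a point of $W$ that violates a cut is $w^1+\sum\rho_st^s$ with $\rho\ge0$ and $\sum\rho_s/\alpha_s<1$. Choose finite $\beta_s\in(0,\alpha_s)$ with $\sum\rho_s/\beta_s<1$. Since $w^1+\beta_st^s\in C$, part (i) follows with $\lambda=1-\sum\rho_s/\beta_s$.

If $\psi\ge1$, then $W$ meets $U$ and the test fails. Let $\psi<1$. If $U=\emptyset$, use the cut $(\mu,\sigma)=(0,1)$. Otherwise $W$ and $U$ are disjoint polyhedra, so there is $(\mu,\sigma)$ with $\max_W\mu w<\sigma<\inf_U\mu w$. After perturbing $\sigma$ and scaling, we have $|\sigma|=1$. The set $U$ recedes along every $t^s$ and contains $w^1+\alpha_st^s$ when $\alpha_s$ is finite. Thus (6) holds, and all of $W$ violates this cut. ∎

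Suppose that the algorithm runs with an exact $K$, so that $\gamma\le F^*$. Applying (i) to a maximizer of $\Theta(\cdot,K)$ on $W$, we see by convexity that a success requires

$$\gamma=F^*=\Theta(w^1,K). \tag{8}$$

From now on $\gamma=F^*$, unless otherwise stated. Then $K$ is exact if and only if $W\subseteq C(K)$.

PROPOSITION 2. *The exact parameters for which the test succeeds at a given vertex form an interval, possibly empty.*

*Proof.* By (4), $\alpha_s(1/\varepsilon)\in(0,+\infty]$ is concave in $\varepsilon$ on the exact range. So its reciprocal is convex. By (7), $\psi$ is convex in $\varepsilon$ as well. ∎

## 3. The cost of a fixed parameter

When one cut is not enough, one may accumulate cuts or subdivide cones [5]. The following notion covers both remedies.

A *certificate* is a finite family of polyhedra

$$Q_j=\operatorname{conv}V_j+\operatorname{cone}R_j\subseteq C(K_j),\qquad V_j\ne\emptyset,$$

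whose union contains the vertices of $W$. Its *size* is the total number of points and directions in the finite sets $V_j$ and $R_j$. By (3), a certificate proves that no feasible solution has value above $F^*$.

A concavity cut discards part of the polyhedron generated by its apex, its extension points and its infinite rays. Hence any procedure that exhausts $W$ by discarding such regions, at levels $\gamma\le F^*$, produces a certificate. A cone with $q$ edges contributes $q+1$ to its size. This holds for any choice of apexes, cones and parameters.

Polyhedra with the same parameter can be merged, since $C(K)$ is closed and convex. Let $N(K)$ be the least size of a certificate that uses only the parameter $K$. It is finite exactly when $K$ is exact, and then it is at most the number of vertices of $W$.

We first show how to prescribe the level sets. Let $e$ be the vector of ones and $e_s$ the unit vectors.

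PROPOSITION 3. *Let $D(\varepsilon)=\{w\ge0: wH\le h+\varepsilon h'\}$. Suppose that $D(0)$ is non-empty and compact, that $D(0)\subseteq D(\varepsilon_0)$ for some $\varepsilon_0>0$, and that $vH\le h'$ for some $v\ge0$. Then the instance*

$$A=I,\quad B=-H,\quad p=e,\quad a=0,\quad b=-h',\quad d=-h$$

*satisfies [A] and [B]. It has $W=D(0)$, $F^*=0$ and $C(K)=D(1/K)$.*

*Proof.* Clearly $W=D(0)$ and $0\in Z$. On $Z$ we have $F=-h'y\le-vHy\le v(e-x)\le ve$, which gives [A]. By linear programming duality,

$$\begin{aligned}\varepsilon\,\Theta(w,K)&=\sup\{w(x-e)-(h+\varepsilon h')y: (x,y)\in Z\}\\&=\inf\{(u-w)e: u\ge w,\ u\in D(\varepsilon)\}.\end{aligned}$$

Thus $\Theta(w,K)\le0$ if and only if $w\in D(\varepsilon)$. Taking $\varepsilon=\varepsilon_0$ gives $F^*\le0$. The point $(x,y)=(e,0)$ has zero gap and value zero, so $F^*=0$. ∎

An optimal solution of these instances is evident. What we measure is the cost of proving its optimality.

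Let $n\ge2$. Index the coordinates of $w$ by $0$ and by the elements of disjoint non-empty groups $G_1,\dots,G_n$. Write $w(E)=\sum_{s\in E}w_s$, and let $|w|$ be the sum of all coordinates. A *transversal* $S$ consists of one element from each group, and $w^S$ is its incidence vector. For $M>0$ consider the system

$$w\ge0,\qquad |w|-w(G_i)\le n-1+M\varepsilon,\quad 1\le i\le n. \tag{9}$$

Let $W_0$ be its solution set for $\varepsilon=0$.

PROPOSITION 4. *Add to (9) finitely many inequalities of type $\le$, affine in $(w,\varepsilon)$, that hold on $W_0\times[0,\varepsilon_0]$, where $\varepsilon_0>0$. Relax them by subtracting $Lw_0$ from their left-hand sides, with $L\ge0$ large enough. Then:*

*(i) The resulting system describes $C(K)$ for an instance satisfying [A] and [B], with $W=W_0$. Every $K\ge1/\varepsilon_0$ is exact.*

*(ii) $W_0$ is the convex hull of $0$, the points $(n-1)e_s$ and the points $w^S$. In particular $\max_{W_0}|w|=n$, and the edge directions at $0$ are the $e_s$.*

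*(iii) If a polyhedron $Q_j$ of a certificate contains $w^S$ and $\phi$ is affine, then some $u\in V_j$ has support contained in $S$ and $\phi(u)\ge\phi(w^S)$.*

*Proof.* (i) Apply Proposition 3 with $v=Me_0$. The condition $vH\le h'$ holds with equality for the columns coming from (9). It holds for the other columns when $L$ is large.

(ii) The listed points lie in $W_0$. Take $w\in W_0$ and put $\lambda=|w|-(n-1)$. The case $\lambda\le0$ is clear. Otherwise $w(G_i)\ge\lambda$ for all $i$, so there is $u$ with $0\le u\le w$, $u_0=0$ and $u(G_i)=\lambda$ for all $i$. Then $u/\lambda$ is a convex combination of the $w^S$. Moreover $|w-u|=(n-1)(1-\lambda)$. Hence $\lambda\le1$, and $w-u$ is $1-\lambda$ times a convex combination of the points $(n-1)e_s$.

(iii) By (9), $C(K_j)$ is bounded, so $w^S$ is a convex combination of points of $V_j$. These points are nonnegative. Those with positive weight therefore vanish outside $S$, and one of them has $\phi(u)\ge\phi(w^S)$. ∎

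We omit the term $Lw_0$ below. It can only help when we verify membership in $C(K)$, and it vanishes at the points used for lower bounds.

THEOREM 1. *Let $n\ge2$ and let $1<K'<K''$ be rational. There is an instance satisfying [A] and [B], with $m=n_1=2n+1$ and $n_2=2n$, whose exact parameters are the $K\ge1$. For these parameters:*

*(i) If $K'<K<K''$, the test succeeds at the vertex $0$, and $N(K)\le m+1$.*

*(ii) If $K\notin(K',K'')$, the algorithm started with $K$ never stops.*

*(iii) If $K\notin[K',K'']$, then $N(K)\ge2^n$, while $W$ has at most $2^n+m+1$ vertices.*

*Proof.* Put $\varepsilon'=1/K'$. Use groups of size two, $M=K''$, $\varepsilon_0=1$, and the additional inequalities

$$|w|-w(G_i)\le n+\frac{\varepsilon'-\varepsilon}{1-\varepsilon'},\qquad1\le i\le n.$$

Let $g(\varepsilon)$ be the smaller of this right-hand side and $n-1+K''\varepsilon$. For $K<1$ we have $g<n-1$, so $w^S\notin C(K)$ and $K$ is not exact.

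Let $K\ge1$. At the vertex $0$ we have $\alpha_s=g$ for $s\ne0$, and $\alpha_0\ge g$. Thus $\psi=n/g$. Since $g>n$ exactly when $K'<K<K''$, the test succeeds at $0$ in that case and in no other. It fails at every vertex $w^1\ne0$, because $0$ cannot have the form in Proposition 1(i) with $u\ge0$. Together with (8), this proves (i) and (ii).

If $K\notin[K',K'']$, then $g<n$. For each $S$, Proposition 4(iii) gives a point $u$ of the certificate with support in $S$ and $|u|\ge n$. Then $u(G_i)\ge n-g>0$ for every $i$, so the support of $u$ equals $S$. These $2^n$ points are distinct. ∎

So the least exact parameter and all very large ones can force almost complete enumeration, while an arbitrarily narrow range between them needs one cut. The next theorem describes all possible behaviours of $N$.

THEOREM 2. *(i) Under [A] and [B], if $K'<K<K''$ are exact, then*

$$N(K)\le N(K')\,N(K''). \tag{10}$$

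*(ii) Conversely, let $0<K_1<\dots<K_r$ be rational. Let $f_1,\dots,f_r$ be nonnegative integers with $f_j\le f_i+f_k$ whenever $i<j<k$. Put $n=2+\max_jf_j$. There is an instance satisfying [A] and [B], with $m=n_1=2n+r-1$ and $n_2\le(r+1)n$, in which every $K_j$ is exact and*

$$2^{f_j}\le N(K_j)\le 3rm\,2^{f_j},\qquad 1\le j\le r.$$

*Proof.* (i) Let $Q'\subseteq C(K')$ and $Q''\subseteq C(K'')$ be smallest certificates, with $v',v''\ge1$ points and $r',r''$ directions. Both contain $W$. With $\lambda$ as in (4),

$$W\subseteq\lambda Q'+(1-\lambda)Q''\subseteq C(K).$$

The middle polyhedron is generated by $v'v''$ points and $r'+r''$ directions. Their total is at most $(v'+r')(v''+r'')$.

(ii) Let $G_1,\dots,G_{n-1}$ have size two, and let $G_n=\{g_1,\dots,g_r\}$. Put $\varepsilon_j=1/K_j$, $\varepsilon_0=2\varepsilon_1$, $\varepsilon_{r+1}=0$, $M=K_r$ and $l_k=\min\{f_1,\dots,f_k\}$. For $1\le k\le r$ and $1\le i\le f_k$, define

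$$E_{ki}=\{g_k\}\cup\bigcup_{h\le n-1,\ h\ne i}G_h,\qquad
\theta_{ki}(\varepsilon)=\begin{cases}(\varepsilon_{k+1}-\varepsilon)/\varepsilon_0,& i\le l_k,\\ (\varepsilon-\varepsilon_{k-1})/\varepsilon_0,& i>l_k,\end{cases}$$

and add the inequality

$$w(E_{ki})\le n+\theta_{ki}(\varepsilon). \tag{11}$$

We have $\theta_{ki}\ge-1$ on $[0,\varepsilon_0]$, and $E_{ki}$ misses $G_i$. So (11) holds on $W_0\times[0,\varepsilon_0]$, and Proposition 4 applies.

Let $I_{kj}=\{i\le f_k:\theta_{ki}(\varepsilon_j)<0\}$. This set has $l_k$ elements if $j<k$, $f_k$ elements if $j=k$, and $f_k-l_k$ elements if $j>k$. In every case it has at most $f_j$ elements. For $j>k$ this follows from the hypothesis, since either $l_k=f_k$ or $l_k=f_h$ for some $h<k$.

For the lower bound, take a transversal $S$ containing $g_j$. A certificate for $K_j$ has a point $u$ with support in $S$ and $|u|\ge n$. If $u(G_i)=0$ for some $i\le f_j$, then $u(E_{ji})=|u|\ge n$, contrary to (11). So $u$ determines the elements of $S$ in $G_1,\dots,G_{f_j}$. There are therefore at least $2^{f_j}$ such points.

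For the upper bound, start with the $m+1$ points $0$ and $(n-1)e_s$ of $W$. Let $S$ be a transversal containing $g_k$. Let $T$ consist of $g_k$ and the elements of $S$ in the groups $G_i$ with $i\in I_{kj}$. The set $S\setminus T$ has $q\ge1$ elements, and $w^S$ is the average of the points

$$u=w^T+qe_s,\qquad s\in S\setminus T.$$

Each has $|u|=n$. So at $\varepsilon_j$ it satisfies (9), since $M\varepsilon_j\ge1$, and also every inequality (11) with $\theta_{k'i}(\varepsilon_j)\ge0$. Suppose $\theta_{k'i}(\varepsilon_j)<0$. Then $E_{k'i}$ misses an element of $T$, namely $g_k$ if $k'\ne k$, and the element in $G_i$ if $k'=k$. Thus $u(E_{k'i})\le n-1$, and (11) holds again. Hence $u\in C(K_j)$.

There are at most $r2^{f_j}$ sets $T$ and $m$ indices $s$. By Proposition 4(ii), $N(K_j)\le m+1+rm2^{f_j}\le3rm2^{f_j}$. ∎

For instance, $f=(t,2t,t,2t,\dots)$ is admissible. So (10) is sharp up to polynomial factors, and the cost can oscillate by exponential factors any prescribed number of times.

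## 4. One parameter for each edge

By (4), the union

$$C^*=\bigcup_{K>0}C(K)$$

is convex. We may therefore use it in (5). Denote the resulting steplengths by $\alpha_s^*$. This amounts to optimizing the parameter separately on each edge, whether or not it is exact.

The convexity of $C^*$ is a form of the classical quasiconvexity of surrogate dual functions [3]. A quasiconcave reformulation of $(P)$ was given by Tuy, Migdalas and Värbrand [9]. The cut below can also be read as a concavity cut for a bilinear program [1], namely the minimization of $\pi$ subject to $F\ge\gamma$. Our contribution is its identification as the envelope of the penalty cuts, and the separation in Theorem 4.

THEOREM 3. *Assume [A] and [B], and let $\gamma$ be any level. Let $w^1$ be a vertex of $W$ such that $F(z)\le\gamma$ for all $z\in Z$ with $\pi(z,w^1)=0$. Then:*

*(i) $w^1\in C^*$, and $\alpha_s^*$ is positive and equals the value, possibly infinite, of the linear program*

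$$\begin{aligned}\sup_{(\alpha,\varepsilon,u)}\ &\alpha\\ \text{s.t.: }&(u-w^1-\alpha t^s)A\ge\varepsilon a,\qquad uB\ge d+\varepsilon b,\\ &(u-w^1-\alpha t^s)p\le\varepsilon\gamma,\qquad u\ge0,\quad\varepsilon\ge0.\end{aligned}\tag{12}$$

*(ii) If $w\in W$ violates a cut (6) built from $\alpha^*$, then $F(z)\le\gamma$ for all $z\in Z$ with $\pi(z,w)=0$.*

*(iii) If $w^1\in C(K)$, then $\alpha_s^*\ge\alpha_s(K)$ for all $s$. So the test succeeds with $\alpha^*$ whenever it succeeds with some $K$ at the same vertex and level.*

*Proof.* Along a recession direction of $Z$, the function $F$ does not increase, by [A]. The function $\pi(\cdot,w^1)$ does not decrease there, being nonnegative on $Z$. So for $w=w^1$ it suffices to check (3) at the vertices of $Z$. Those with zero gap satisfy it by hypothesis, and the others satisfy it for a small $\varepsilon^1>0$. Hence $w^1\in C^*$.

For $\varepsilon\ge0$, condition (3) says that $(wA+\varepsilon a)x+(d+\varepsilon b)y\le wp+\varepsilon\gamma$ on $Z$. By duality, for $w=w^1+\alpha t^s$ this is equivalent to the existence of $u$ as in (12). Allowing $\varepsilon=0$ does not change the supremum, since we can take convex combinations with the pair $(\alpha,\varepsilon)=(0,\varepsilon^1)$. The adjacent vertex along $t^s$ satisfies (3) with $\varepsilon=0$, so $\alpha_s^*>0$. This proves (i).

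A point of $W$ that violates a cut lies in $C^*$ by Proposition 1(i), and then (3) gives (ii). Part (iii) follows from $C(K)\subseteq C^*$ and Proposition 1(ii). ∎

The cut and the test can thus be computed without choosing a penalty. Let $\gamma$ be the value of the best known feasible solution of $(P)$. At a vertex $w^1$ proceed as follows.

*Step a:* Solve $\max\{F(z):z\in Z,\ \pi(z,w^1)=0\}$. If this problem is feasible and its value exceeds $\gamma$, update $\gamma$ and the best solution.

*Step b:* Compute each $\alpha_s^*$ by (12), and then $\psi$ by (7).

*Step c:* If $\psi<1$, stop. The best solution solves $(P)$.

With $\varepsilon$ fixed, (12) computes the ordinary steplength. So the new cut costs one more variable in each edge problem. We now show that no sequence of parameters can replace it.

THEOREM 4. *Let $n\ge2$ and $1\le\ell\le n$. There is an instance satisfying [A] and [B], with $m=n_1=2n+1$, $n_2=3n$ and integer data of absolute value $O(n^22^\ell)$, such that at the level $\gamma=F^*$:*

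*(i) The test with $\alpha^*$ succeeds at a vertex with $m$ edges. It does so even if only exact parameters are allowed on the edges.*

*(ii) Every certificate with $J$ distinct parameters has size at least $2^n(1-J2^{-\ell})$. In particular, $N(K)\ge2^{n-1}$ for all $K>0$.*

*(iii) If $\ell=n$, every certificate has size at least $2^n$, however many parameters it uses.*

*Proof.* Let $G_i=\{2i-1,2i\}$, $M=2$, $\varepsilon_0=2$ and

$$\delta=\frac1{5n2^\ell},\qquad \eta(w)=5\delta\sum_{i=1}^{\ell}2^{i-1}w_{2i}.$$

Note that $0\le\eta(w)\le|w|/(2n)$ for $w\ge0$. Add the $2n$ inequalities

$$|w|-w(G_i)\pm\tfrac12\big(\varepsilon-1-\eta(w)\big)\le n+\delta,\qquad1\le i\le n. \tag{13}$$

On $W_0\times[0,2]$ their left-hand sides are at most $n-1/4$. So Proposition 4 applies, and $L=2$ suffices. Multiplying the relaxed inequalities by $2/\delta$ gives integer data of the stated size.

(i) For each $s$, the point $u=(n+\delta)e_s$ satisfies (9) and (13) with $\varepsilon=1+\eta(u)\in[1,2]$. The corresponding parameter is exact. Hence at the vertex $0$ all steplengths are at least $n+\delta$, and $\psi\le n/(n+\delta)<1$.

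(ii) Say that $K$ *serves* the transversal $S$ if

$$-2\delta\le\varepsilon-1-\eta(w^S)\le2\delta.$$

The numbers $\eta(w^S)$ are multiples of $5\delta$, and each determines the elements of $S$ in the first $\ell$ groups. So a parameter serves at most $2^{n-\ell}$ transversals.

Suppose that $w^S\in Q_j$ and that $K_j$ does not serve $S$. For one choice of sign, the affine function

$$\phi(w)=|w|\pm\tfrac12\big(1/K_j-1-\eta(w)\big)$$

exceeds $n+\delta$ at $w^S$. By Proposition 4(iii), some $u\in V_j$ has support in $S$ and $\phi(u)>n+\delta$. Then (13) forces $u(G_i)>0$ for every $i$, so the support of $u$ equals $S$. At least $2^n-J2^{n-\ell}$ transversals are served by no parameter of the certificate. Each of them gives a different point.

(iii) Now a parameter serves at most one transversal. For each $S$ choose $j$ with $w^S\in Q_j$. If $K_j$ does not serve $S$, choose $u\in V_j$ with support equal to $S$. Otherwise choose any $u\in V_j$ with support contained in $S$.

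Suppose that $S$ and $S'$ receive the same pair $(j,u)$. If $u$ has $n$ nonzero coordinates, then $S=S'$. If not, $K_j$ serves both, and again $S=S'$. So there are $2^n$ distinct pairs. ∎

In case (iii), one cut with a parameter on each edge replaces at least $2^n/(2n+2)$ ordinary cuts from simplicial cones. This remains true if the ordinary cuts are combined with conical subdivision and each is given the most favourable parameter.

## 5. Examples

In the first example the test succeeds only for small parameters. In the second no exact parameter works, but the cut of Section 4 does.

EXAMPLE 1. (Example 1 of [2]) The leader maximizes $F=-0.4x-6y_1-5y_2$ over $x\ge0$, and $y\ge0$ solves:

$$\begin{aligned}\max_y\ &0.5y_2-y_3-2y_4\\ \text{s.t.: }&-0.1x-y_1-y_2\le-1\\ &0.2x+1.25y_2-y_4\le-1\\ &-x+6y_1+y_2-2y_3\le1.\end{aligned}$$

Here

$$W=\{w\ge0: w_1\le6w_3,\ \ w_1\le1.25w_2+w_3-0.5,\ \ w_3\le0.5,\ \ w_2\le2\}.$$

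Let $\xi=p-Ax-By$ be the slack vector. Then $-4-F=4\xi_1+2y_1+y_2\ge0$ on $Z$. The point $x=10$, $y=(0,0,0,3)$ has $F=-4$ and zero gap with $w^1=(0,2,0)$. So $F^*=-4$, and every $K>0$ is exact.

For $w\in W$, the equality $\Theta(w,K)=-4$ requires a point with $F=-4$ and zero gap. Then $x=10$, and $w$ minimizes $w(p-10A)=-3w_2+11w_3$ over $W$. This forces $w=w^1$. By (8), the test can succeed only at $w^1$.

The edge directions at $w^1$ are $t^1=(0,-1,0)$, $t^2=(0,0,1)$ and $t^3=(2.4,0,0.4)$. Along the first two the gap grows at the rates $1+0.2x$ and $1+x$, so $\alpha_1=\alpha_2=+\infty$. For $w=w^1+\alpha t^3$ we get

$$-4-F+K\pi=4\xi_1+2y_1+Kw\xi+\big(1+2K(1-\alpha)\big)y_2+K(1-0.8\alpha)y_3.$$

This is nonnegative on $Z$ when $0\le\alpha\le\min\{1+1/(2K),\,5/4\}$. When $\alpha>1+1/(2K)$, it is negative at $x=0$, $y=(0,1,0,2.25)$, where $\xi=0$.

Since $\max_Ww_1=2.5$, we have $\psi=25/(24\alpha_3)$. Therefore the test succeeds at $w^1$ if and only if $K<12$. For $K\ge12$ the corrected algorithm never stops, although [A] and [B] hold. By Theorem 3(iii), Steps a–c stop at $w^1$.

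EXAMPLE 2. The leader maximizes $F=-3y_1-y_2+y_3$ over $x\ge0$, and $y\ge0$ solves:

$$\begin{aligned}\max_y\ &-y_1-2y_2-3y_3\\ \text{s.t.: }&x_1-y_1-y_3\le1\\ &x_2-2y_2+2y_3\le1.\end{aligned}$$

Proposition 3 applies with $v=(0,1/2)$ and $\varepsilon_0=2$. It gives $W=[0,1]^2$ and

$$C(K)=\{w\ge0: w_1\le1+3\varepsilon,\ \ 2w_2\le2+\varepsilon,\ \ w_1-2w_2\le3-\varepsilon\}.$$

The exact parameters are the $K\ge1/2$. As in Theorem 1, the test can succeed only at the vertex $0$. There

$$\alpha_1=\min\{1+3\varepsilon,\,3-\varepsilon\},\qquad\alpha_2=1+\varepsilon/2,\qquad\psi=1/\alpha_1+1/\alpha_2.$$

Since $(\alpha_1-1)(\alpha_2-1)\le\varepsilon(2-\varepsilon)/2<1$, we have $\psi>1$ for every exact $K$. Now take $K=2$ on the first edge and $K=1/2$ on the second. The steplengths are $5/2$ and $2$. So $\psi=9/10$, and optimality is proved.

## 6. Conclusions

Under [A] and [B], exactness of the penalty does not ensure that the corrected algorithm stops, and it says little about the number of cuts required. Up to polynomial factors, inequality (10) is the only restriction on the certificate sizes at finitely many exact parameters. Treating $1/K$ as a variable in each edge problem removes the choice of $K$. It never weakens the cut, and it can save exponentially many cuts.

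Our lower bounds concern proofs by convex hulls in the level sets of $\Theta$. They do not cover methods that also cut $Z$ or branch on complementarity. The bound for arbitrarily many parameters uses coefficients with $O(n)$ bits, while the bound for a single parameter needs only integers of magnitude $O(n^2)$. Finally, Steps a–c are a cut and a stopping test. We do not claim that restarting from new vertices makes them a finite algorithm.

## References

1. Alarie, S., Audet, C., Jaumard, B. and Savard, G. (2001), Concavity Cuts for Disjoint Bilinear Programming, *Mathematical Programming* 90: 373–398.
2. Campêlo, M., Dantas, S. and Scheimberg, S. (2000), A Note on a Penalty Function Approach for Solving Bilevel Linear Programs, *Journal of Global Optimization* 16: 245–255.
3. Greenberg, H.J. and Pierskalla, W.P. (1970), Surrogate Mathematical Programming, *Operations Research* 18: 924–939.
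4. Hansen, P., Jaumard, B. and Savard, G. (1992), New Branch-and-Bound Rules for Linear Bilevel Programming, *SIAM J. on Scientific and Statistical Computing* 13: 1194–1217.
5. Horst, R. and Tuy, H. (1990), *Global Optimization: Deterministic Approaches*, Springer-Verlag, Berlin.
6. Kleinert, T., Labbé, M., Plein, F. and Schmidt, M. (2020), There's No Free Lunch: On the Hardness of Choosing a Correct Big-M in Bilevel Optimization, *Operations Research* 68: 1716–1721.
7. Tin, A. and Zemkoho, A.B. (2021), Levenberg–Marquardt Method and Partial Exact Penalty Parameter Selection in Bilevel Optimization, arXiv:2101.09521.
8. Tuy, H. (1964), Concave Programming under Linear Constraints, *Soviet Mathematics* 5: 1437–1440.
9. Tuy, H., Migdalas, A. and Värbrand, P. (1994), A Quasiconcave Minimization Method for Solving Linear Two-Level Programs, *Journal of Global Optimization* 4: 243–263.
10. White, D.J. and Anandalingam, G. (1993), A Penalty Function Approach for Solving Bi-Level Linear Programs, *Journal of Global Optimization* 3: 397–419.
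11. Yannakakis, M. (1991), Expressing Combinatorial Optimization Problems by Linear Programs, *Journal of Computer and System Sciences* 43: 441–466. [Our counting of supports in Sections 3 and 4 is in the spirit of the combinatorial bounds on nonnegative factorizations used there.]
12. Zhou, B., Jiang, R. and Shen, S. (2025), Bilevel Mixed-Integer Linear Program with Binary Tender, arXiv:2509.02370.
13. Zwart, P.B. (1973), Nonlinear Programming: Counterexamples to Two Global Optimization Algorithms, *Operations Research* 21: 1260–1266.
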